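\documentclass{amsart}
\usepackage{amssymb,amsmath,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uw}{\underline{w}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\sech}{sech}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{A Divergence Theorem and Two Sharp Exponents for the Augmented Back-Propagation Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
H.~Wu showed that a penalty $\delta\|\w\|^t$ with $t>l+2$ makes back-propagation with small steps converge on networks with $l$ hidden layers, squared error, bounded data and $C^2$-bounded activations. His proof works for every Euclidean norm on the weights. We show that, for almost every such norm, the exponent is optimal: if $2\le t<l+2$, a sine network diverges with positive probability from a fixed open set of initial weights, however far the usual step sizes are scaled down. For the standard norm and $t>2$, we show that $\tanh$ recurrent networks with $T$ time steps admit such a convergence guarantee if and only if $t\ge T-1$. The divergent examples use continuously distributed inputs.
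\end{abstract}

\maketitle

\section{A Divergence Theorem for Stochastic Gradient Descent}

\subsection{Statement of the theorem}

Vectors are columns, $\|\cdot\|$ is the standard norm, and $|S|$ is the Lebesgue measure of $S\subset\R$. Let $\mu$ be a Borel probability measure on a Euclidean space, with compact support $X$. Let $f:\R^n\times X\to\R$ be differentiable in its first variable $\w$, and put $\bar f(\w)=\int f(\w,\x)\,d\mu(\x)$. All gradients are taken in $\w$. Stochastic gradient descent is the recursion
\begin{equation}\label{eq-sgd}
\w(k+1)=\w(k)-\eta_k\nabla f(\w(k),\x(k)),
\end{equation}
where the $\x(k)$ are independent with law $\mu$. For a single step we write $\w'=\w-\eta\nabla f(\w,\x)$.

\begin{definition}\label{def-main}
\begin{enumerate}
\item The pair $(f,\mu)$ is \textbf{convergent} if the following holds for every $\w(0)$ and every positive sequence $\{\theta_k\}$ with $\sum\theta_k=\infty$ and $\sum\theta_k^2<\infty$. For all sufficiently large $\varphi$, the iterates with $\eta_k=\theta_k/\varphi$ stay in a compact set and, almost surely, $\bar f(\w(k))$ converges and $\nabla\bar f(\w(k))\to\mathbf 0$.
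\item A sequence $\{\eta_k\}\subset(0,1]$ is \textbf{regular} if $\sum\eta_k=\infty$ and $\eta_{k+1}\ge\eta_k/2$ for all $k$.
\item An initial point $\w(0)$ is \textbf{unstable} if, for \emph{every} regular sequence, $\|\w(k)\|\to\infty$ with positive probability.
\end{enumerate}
\end{definition}

The sequence $\eta_k=\varphi^{-1}(k+1)^{-q}$ is regular for all $0\le q\le1$ and $\varphi\ge1$. So a single unstable point prevents $(f,\mu)$ from being convergent.

\begin{theorem}\label{thm-div}
Assume that:
\begin{enumerate}
\item $\nabla f$ is continuous on $\R^n\times X$.
\item\label{as-Z} $Z:\R^n\times[0,1]\to[0,\infty)$ is continuous, $K>1$ and $\gamma>0$. Whenever $0<\eta\le1$, $\eta/2\le\eta'\le1$ and $Z(\w,\eta)>K$,
\[
\mu\{\x~|~Z(\w',\eta')<2Z(\w,\eta)\}\le Z(\w,\eta)^{-\gamma}.
\]
\item\label{as-route} $\Omega\subset\R^n$ and $\tau:\Omega\to(0,\infty)$. For each $\w\in\Omega$ and $0<\eta\le1$, at least one of the following holds.
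\begin{enumerate}
\item Some $\x\in X$ gives $\w'\in\Omega$ and $\tau(\w')\le\tau(\w)-\eta$.
\item For each regular sequence with $\eta_0=\eta$, some choice of $j\ge0$ samples in $X$ carries $\w(0)=\w$ to a point with $Z(\w(j),\eta_j)>K$.
\end{enumerate}
\end{enumerate}
Then every point of $\Omega$ is unstable.
\end{theorem}

Theorem \ref{thm-div} is elementary, and the work lies in checking its assumptions for neural networks. We use it to find the limits of the following result. The case $\rho(\w)=\|\w\|^2$ is due to Wu \cite[Theorem 1.1]{Wu}, who built on Bottou \cite{Bottou}. The general case is due to Xu, Yang and Wu.

\begin{theorem}[{\cite[Corollary 2.7]{XYW}, for the manifold $\R^n$}]\label{thm-conv}
Assume that:
\begin{enumerate}
\item $f$ is measurable in $\x$. On every ball in $\R^n$, and uniformly in $\x$, both $f$ and $\nabla f$ are bounded and $\nabla f$ is Lipschitz in $\w$.
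\item $f$ has a \textbf{confinement}, that is, a $C^2$ function $\rho:\R^n\to\R$ with compact sublevel sets such that $\nabla\rho(\w)^T\nabla f(\w,\x)\ge0$ for all $\x\in X$ and all $\w$ outside a compact set.
\end{enumerate}
Then $(f,\mu)$ is convergent.
\end{theorem}

Consider an acyclic network with $C^2$-bounded activations and bounded data, whose longest path has $H$ edges. Wu \cite[Corollaries 2.3 and 3.4]{Wu} showed that $\|\w\|^2$ is a confinement once the squared error is augmented by $\delta\|\w\|^t$ with $t>H+1$. Such an augmentation is called \emph{adequate}. We ask whether the algorithm itself needs an exponent that grows with the depth, and prove the following.
\begin{itemize}
\item For feed-forward networks and almost every Euclidean norm in the augmentation, the condition $t>H+1$ cannot be relaxed to include any $t\ge2$ (Theorem \ref{thm-ff}). Even quadratic penalties arbitrarily close to weight decay fail.
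\item If weights are shared, the standard norm also fails for all $2\le t<H+1$ (Proposition \ref{prop-tied}).
\item For $\tanh$ recurrent networks with $T$ time steps, the standard norm and $t>2$, the exact condition is $t\ge T-1$ (Theorem \ref{thm-rnn}). Wu's estimate gives $t>T+2$.
\end{itemize}

It is well known that explicit steps can overshoot when the gradient grows superlinearly. In \cite{AD} this happens because the steps are too long for the initial point, and in \cite{HJK} it is triggered by a rare large value of an unbounded noise. The last phase of our examples follows the same idea. Here, however, the samples are bounded and the initial point is fixed before the step sizes are chosen. Patel, Zhang and Tian \cite{PZT} proved a general dichotomy between convergence and escape to infinity, and Patel and Berahas \cite{PB} built special objective functions on which gradient descent escapes. We know of no published lower bound for the exponent in Wu's augmentation.

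\subsection{Proof of the theorem} We first treat the samples as controls, a standard device for Markov chains \cite[Chapter 7]{MT}.

\begin{proof}[Proof of Theorem \ref{thm-div}]
Fix $\w(0)\in\Omega$ and a regular sequence. Choose samples by alternative (a) for as long as it holds. This must stop, because $\tau>0$ and $\sum\eta_k=\infty$. A tail of a regular sequence is regular, so alternative (b) then yields a finite list of samples leading to $Z(\w(k),\eta_k)>K$ for some $k$. By continuity, this inequality holds on a nonempty relatively open subset of $X^k$, and hence with positive probability.

Given this event, Assumption (\ref{as-Z}) shows that $Z$ at least doubles at every later step with probability at least $\prod_{j\ge0}(1-(2^jK)^{-\gamma})>0$. In that case $\|\w(k)\|\to\infty$, since $Z$ is bounded on bounded sets.
\end{proof}

Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $\w$, $\x$ or the step sizes. We write $A\asymp B$ for $cB\le A\le CB$.

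\section{The Augmentation Exponent for Feed-Forward Networks}

In this section, we apply Theorem \ref{thm-div} to a network with one node in each layer.

\subsection{A feed-forward network}\label{subsec-chain}
Fix $l\ge1$ and let $n=l+1$. For $\w=[w_1,\dots,w_n]^T$ and an input $x\in\R$, define
\[
h_0=x,\qquad a_i=w_ih_{i-1},\quad h_i=\sin a_i\quad(1\le i\le l),\qquad F=w_nh_l.
\]
This network has $l$ hidden layers, so $H=l+1$. Let $\mu$ be uniform on $[1,2]$ and let the target be $0$, so that the error is $E=F^2$. Write $\partial_i=\partial/\partial w_i$ and $\uw=\min_i|w_i|$. Backward propagation gives
\begin{equation}\label{eq-dF}
\partial_iF=h_{i-1}\prod_{j=i}^{l}(w_{j+1}\cos a_j)\qquad(1\le i\le n).
\end{equation}
Thus, for $i\le l$,
\begin{equation}\label{eq-Psi}
\partial_iE=h_{i-1}\Psi_i(a_i),\qquad\text{where }\Psi_i=2F\prod_{j=i}^{l}(w_{j+1}\cos a_j).
\end{equation}
For fixed $\w$, $\Psi_i$ is a $2\pi$-periodic function of $a_i$. Also, $\partial_2E,\dots,\partial_nE$ are $2\pi$-periodic functions of $a_1$.

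For a symmetric positive definite matrix $Q$, put $\|\w\|_Q=\sqrt{\w^TQ\w}$. Let $\e_1=[1,0,\dots,0]^T$, and let $\Pi$ be the orthogonal projection onto $\e_1^\perp$.

\begin{definition}
$Q$ is \textbf{generic} if neither $Q\e_1$ nor $(I+Q)^{-1}\e_1$ has a zero entry.
\end{definition}

For example, for every $\ve>0$, the form
\begin{equation}\label{eq-example}
\|\w\|_Q^2=\|\w\|^2+\ve\sum_{i<j}(w_i-w_j)^2
\end{equation}
is generic. Indeed, if $J$ is the all-ones matrix, then $Q=(1+n\ve)I-\ve J$ and $(I+Q)^{-1}=(2+n\ve)^{-1}(I+\frac\ve2J)$. By Cramer's rule, the non-generic matrices are therefore the zeros of a nonzero polynomial, and they form a null set.

\subsection{Sample gradients} The first lemma says that, by choosing the input, we can push hard on $w_1$ while barely pushing on the other weights.

\begin{lemma}\label{lemma-steer}
If $\uw\ge10$ and $|\phi|\le2^{-l}\uw^{l+1}$, then some $x\in[1,2]$ gives $\partial_1E=\phi$ and $|\partial_iE|\le|\phi|/\uw$ for all $i\ge2$.
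\end{lemma}

\begin{proof}
Pick an integer $N$ with $[2\pi N-1,2\pi N+1]\subset w_1\cdot[1,2]$. Given $h_l\in[-\frac12,\frac12]$, set $h_{i-1}=\arcsin(h_i)/w_i$ for $i=l,\dots,2$, and $x=(2\pi N+\arcsin h_1)/w_1$. This input lies in $[1,2]$, depends continuously on $h_l$, and produces these values of $h_1,\dots,h_l$.

Along this family, $|h_i|\le\frac12$ and $\cos a_i\ge\frac12$ for $1\le i\le l$. By \eqref{eq-dF}, $\partial_1F$ has constant sign, $|\partial_1F|\ge(\uw/2)^l$, and $|\partial_iF|\le|\partial_1F|/\uw$ for $i\ge2$. Since $2F$ runs from $-w_n$ to $w_n$ and $\nabla E=2F\nabla F$, the Intermediate Value Theorem finishes the proof.
\end{proof}

The next two lemmas will show that a random input rarely causes a cancellation. Put $\kappa=2^{-l}$.

\begin{lemma}\label{lemma-small}
There is a $C$, depending only on $l$, such that the following hold for $0<\beta\le\frac12$.
\begin{enumerate}
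\item For every $\w$, $\mu\{\min_i|\cos a_i|<\beta\}\le C\beta^\kappa$.
\item If $\uw\ge1$, then $\mu\{h_i\in S\}\le C|S|^\kappa$ for $0\le i\le l$ and every Borel set $S$.
\item If $\uw\ge1$, then $\mu\{|\Psi_1(a_1)|<2(\beta\uw)^{l+1}\}\le C\beta^\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $w_i=0$, then $a_j=0$ for all $j\ge i$. So we need only consider the indices before the first zero weight. Put $\varrho_0=2$, $b_i=|w_i|\varrho_{i-1}$ and $\varrho_i=\min\{1,b_i\}$. Then $|a_i|\le b_i$ and $|h_i|\le\varrho_i$. We claim that
\begin{equation}\label{eq-spread}
\mu\{h_i\in S\}\le C(|S|/\varrho_i)^{2^{-i}}.
\end{equation}
This is clear for $i=0$. If it holds for $i-1$, then, for every Borel set $A$,
\begin{equation}\label{eq-spread-a}
\mu\{a_i\in A\}\le C\left(|A\cap[-b_i,b_i]|/b_i\right)^{2^{1-i}}.
\end{equation}
Let $S\subset[-\varrho_i,\varrho_i]$ and $A=\{a~|~\sin a\in S\}$. If $b_i\le1$, then $|A\cap[-b_i,b_i]|\le2|S|$. If $b_i>1$, then $[-b_i,b_i]$ meets at most $Cb_i$ maximal intervals of monotonicity of $\sin$, and each contributes at most $\int_S(1-s^2)^{-1/2}ds\le C|S|^{1/2}$. In both cases $|A\cap[-b_i,b_i]|/b_i\le C(|S|/\varrho_i)^{1/2}$. This proves \eqref{eq-spread}.

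For (1), take $A=\{a~|~|\cos a|<\beta\}$ in \eqref{eq-spread-a}. This set misses $[-1,1]$, so $|A\cap[-b_i,b_i]|\le Cb_i\beta$ for every value of $b_i$. For (2), use \eqref{eq-spread} and note that all $\varrho_i\ge1$. Finally, (3) follows from \eqref{eq-Psi}, (1), and (2) with $i=l$ and $S=(-\beta,\beta)$.
\end{proof}

For $\omega\ne0$, call $h,\tilde h\in\R$ \emph{$\omega$-congruent} if $\omega(h-\tilde h)\in2\pi\mathbb Z$.

\begin{lemma}\label{lemma-grid}
If any two $\omega$-congruent points of a Borel set $S$ are within distance $\ve$, then $|S|\le\ve+2\pi/|\omega|$.
\end{lemma}

\begin{proof}
With $p=2\pi/|\omega|$, we have $|S|=\int_0^p\#(S\cap(h+p\mathbb Z))\,dh\le p(\ve/p+1)$.
\end{proof}

\subsection{Augmented back-propagation algorithm}

\begin{theorem}\label{thm-ff}
Let $E$ and $\mu$ be as in Subsection \ref{subsec-chain}. Assume that:
\begin{enumerate}
\item $Q$ is generic.
\item $f=E+\delta\|\w\|_Q^t$, where $\delta>0$ and $t\ge2$.
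\end{enumerate}
Then
\begin{itemize}
\item if $t>l+2$, the pair $(f,\mu)$ is convergent,
\item if $t<l+2$, there is a nonempty open set of unstable points,
\item if $t=l+2$, there is such an open set for all $\delta$ below a positive constant depending on $l$ and $Q$.
\end{itemize}
\end{theorem}

The first conclusion is Wu's. For the others, suitable inputs drive $w_1$ outward, the augmentation drags the remaining weights after it, and these in turn amplify the force on $w_1$. Some coupling of this kind is needed. For one hidden layer, Zhang and Wu \cite{ZW} proved that ordinary weight decay ($Q=I$, $t=2$) keeps the weights bounded. By \eqref{eq-example}, an arbitrarily small change of the quadratic form can destroy this stability.

\begin{proof}
By \eqref{eq-dF}, $\|\nabla E\|\le C(1+\|\w\|^{l+1})$. Also $\w^T\nabla\|\w\|_Q^t=t\|\w\|_Q^t$. So $\|\w\|^2$ is a confinement when $t>l+2$, and Theorem \ref{thm-conv} applies. For the other conclusions we check the assumptions of Theorem \ref{thm-div}, the first of which is clear.

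\medskip\noindent\textbf{Case 1: $2<t\le l+2$.} In this case $c$ and $C$ depend only on $l$, $Q$, $t$ and $\max\{1,\delta\}$. Put
\[
r=\|\w\|,\qquad \lambda=\delta t\|\w\|_Q^{t-2},\qquad m=\eta\lambda,\qquad Z=Z(\w,\eta)=\eta\delta r^{t-2}.
\]
Then $\w'=\w-mQ\w-\eta\nabla E$, $m\asymp Z$ and $r\ge cZ^{1/(t-2)}$.

\emph{Assumption (\ref{as-Z}).} Let $Z$ be large and $M=4^{1/(t-2)}$. If $\|\w'\|\ge Mr$, then $Z(\w',\eta')\ge2Z$. Let $B$ be the set of $x\in[1,2]$ with $\|\w'\|<Mr$ and $\min_i|\cos a_i|\ge\beta$, where $\beta\le\frac12$ is chosen below. For $x\in B$,
\begin{equation}\label{eq-cancel}
\|\eta\nabla E+mQ\w\|=\|\w-\w'\|\le(M+1)r.
\end{equation}
Since $m$ is large, this gives $\eta|\w^T\nabla E|\ge cmr^2$ and $\eta|\partial_1E|\le Cmr$.

By \eqref{eq-dF} and $|a_i|\ge|\sin a_i|$, we have $|w_i\partial_iE|\ge|\cos a_i|\,|w_{i+1}\partial_{i+1}E|$ for $i\le l$. Hence $|\w^T\nabla E|\le n\beta^{-l}|w_1\partial_1E|$ on $B$, and so $\eta|w_1\partial_1E|\ge c\beta^lmr^2$. Recall that $\partial_1E=x\Psi_1(w_1x)$ and $|w_1|\le r$. We conclude that, for $x\in B$,
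\[
|w_1|\ge c\beta^lr\qquad\text{and}\qquad\eta|\Psi_1(w_1x)|\ge c\beta^lmr.
\]
If $x,\tilde x\in B$ are $w_1$-congruent, the first coordinate of \eqref{eq-cancel} gives $\eta|\Psi_1(w_1x)|\,|x-\tilde x|\le2(M+1)r$. So Lemma \ref{lemma-grid} yields
\[
|B|\le C\beta^{-l}(m^{-1}+r^{-1})\le C\beta^{-l}Z^{-q},\qquad q=\min\{1,1/(t-2)\}.
\]
Take $\beta=Z^{-q/(2l)}$. By Lemma \ref{lemma-small}(1), $\mu\{\|\w'\|<Mr\}\le CZ^{-q/2}+CZ^{-\kappa q/(2l)}$. Thus Assumption (\ref{as-Z}) holds, with $K$ and $\gamma$ depending only on $l$, $Q$, $t$ and $\max\{1,\delta\}$.

\emph{Assumption (\ref{as-route}).} Let $\xi=(I+Q)^{-1}\e_1$ and $\ve=\frac12\min_i|\xi_i|>0$. Define the open set
\[
\Omega=\{s\xi+\zeta~|~s>s_0,\ \zeta_1=0,\ \|\zeta\|<\ve s\}.
\]
On $\Omega$ we have $\uw\ge\ve s$, $r\asymp s$ and $\lambda\asymp\delta s^{t-2}$. Put $\Gamma=s_0^{l+2-t}/\delta$. We can make both $s_0$ and $\Gamma$ as large as we need, by increasing $s_0$ and, if $t=l+2$, taking $\delta$ small.

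Suppose that $m\|Q\|\le1$, where $\|Q\|$ is the operator norm. The number $\phi=-\lambda(s+(Q\zeta)_1)$ satisfies $|\phi|\le C\lambda s\le Cs^{l+1}/\Gamma$. Take the input that Lemma \ref{lemma-steer} provides for $\phi$. Since $Q\xi=\e_1-\xi$,
\[
\w'=(1+m)s\xi+\zeta',\qquad\zeta'=(I-mQ)\zeta-ms\e_1-\eta\nabla E.
\]
The choice of $\phi$ makes $\zeta'_1=0$. Therefore
\[
\|\zeta'\|\le\|(I-mQ)\zeta\|+\eta\|\Pi\nabla E\|\le\|\zeta\|+Cm<\ve(1+m)s,
\]
and $\w'\in\Omega$. Moreover, $s^{2-t}$ decreases by at least $cms^{2-t}\ge c\delta\eta$. So (a) holds, with $\tau$ a large multiple of $s^{2-t}$.

Suppose that $m\|Q\|>1$, so that $\eta\delta s^{t-2}\ge c$. The two choices $\phi=\pm2^{-l}\uw^{l+1}$ give values of $w_1'$ that differ by $2\eta|\phi|$. One of them gives $\|\w'\|\ge c\eta s^{l+1}\ge c\Gamma s$. Then $Z(\w',\eta')\ge c\Gamma^{t-2}>K$ for all $\eta'\ge\eta/2$. So (b) holds with $j=1$.

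\medskip\noindent\textbf{Case 2: $t=2$.} Now the augmentation cannot overshoot once the steps are small, and the growth has to come from $\nabla E$. Constants may depend on $\delta$. Put $P=2\delta Q$ and
\[
D=D(\w,\eta)=\w-\eta P\w,\qquad d(\w,\eta)=\min_{i\ge2}|D_i|,\qquad Z=\min\{\eta^2\uw,\ (\eta^2d)^{2/3}\}.
\]
Then $\w'=D-\eta\nabla E$.

\emph{Assumption (\ref{as-Z}).} Let $Z$ be large, fix $\eta'$, and define $\beta$ by $\beta^{l+2}=Z^{-1/5}$. Then $1/\uw\le1/Z\le\beta\le\frac12$. We claim that each of the following fails with probability at most $C\beta^\kappa$.
\begin{itemize}
\item[(i)] $|\Psi_1(a_1)|\ge\beta^{l+1}\uw^2$.
\item[(ii)] $|w_i'|\ge\beta|D_i|$ for all $i\ge2$.
\item[(iii)] $|L(\w')|\ge\beta\eta|L(\e_1)\Psi_1(a_1)|$ for each of the linear forms $L(\mathbf z)=z_1$ and $L(\mathbf z)=D_i(\mathbf z,\eta')$, $i\ge2$.
\end{itemize}
For (i), use Lemma \ref{lemma-small}(3).

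For (ii) with $i\le l$, failure means that $h_{i-1}$ lies in the set $S$ of $h\in[-1,1]$ with $|D_i-\eta h\Psi_i(w_ih)|<\beta|D_i|$. On $S$ we have $\eta|\Psi_i(w_ih)|\ge|D_i|/2$. So $w_i$-congruent points of $S$ are within $4\beta$, and $|S|\le C\beta$ by Lemma \ref{lemma-grid}. For $i=n$, failure means $|1-ph_l^2|<\beta$, where $p=2\eta w_n/D_n$. This forces $p>\frac12$ and confines $h_l$ to a set of measure at most $C\beta$. In both cases Lemma \ref{lemma-small}(2) applies.

For (iii), $L(\w')$ is the sum of $-\eta L(\e_1)x\Psi_1(w_1x)$ and a $2\pi$-periodic function of $w_1x$. So $w_1$-congruent points at which the inequality fails are within $2\beta$, and Lemma \ref{lemma-grid} applies. This proves the claim.

Since $Q$ is generic, $|L(\e_1)|\ge c\eta$ for each form in (iii). So (i)--(iii) give
\[
\eta'^2\min\{|w_1'|,d(\w',\eta')\}\ge c\beta^{l+2}\eta^4\uw^2\ge cZ^{9/5},\qquad
\eta'^2\min_{i\ge2}|w_i'|\ge c\beta Z^{3/2}\ge cZ^{13/10}.
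\]
Hence $Z(\w',\eta')\ge cZ^{6/5}\ge2Z$. As $\beta$ is a fixed negative power of $Z$, Assumption (\ref{as-Z}) follows.

\emph{Assumption (\ref{as-route}).} Let $\xi=-\Pi P\e_1$ and $\ve=\frac12\min_{i\ge2}|\xi_i|>0$. For large $s_0$, define the open set
\[
\Omega=\{s^5\e_1+s^4\xi+\zeta~|~s>s_0,\ \zeta_1=0,\ \|\zeta\|<\ve s^4\}.
\]
On $\Omega$ we have $\uw\ge\ve s^4$. Put $s'=s(1+\eta s)^{1/4}$, so that $s'^4=s^4+\eta s^5$. Then
\begin{equation}\label{eq-D}
\|\Pi D-s'^4\xi\|=\|\zeta-\eta\Pi P(s^4\xi+\zeta)\|<\ve s^4+C\eta s^4.
\end{equation}

Suppose that $\eta s\le1$. The number $\phi=(D_1-s'^5)/\eta$ satisfies $|\phi|\le Cs^6$, while $\uw^{l+1}\ge cs^8$. So Lemma \ref{lemma-steer} gives an input with $w_1'=s'^5$ and $\|\Pi\nabla E\|\le Cs^2$. By \eqref{eq-D}, $\|\Pi\w'-s'^4\xi\|<\ve s^4+C\eta s^4\le\ve s'^4$, so $\w'\in\Omega$. Also $1/s-1/s'\ge c\eta$. Thus (a) holds, with $\tau$ a large multiple of $1/s$.

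Suppose that $\eta s>1$. The right side of \eqref{eq-D} is at most $\ve s'^4$, so $d\ge\ve s'^4\ge\ve s^4$. Hence $\eta^2d$ and $\eta^2\uw$ both exceed $\ve s^2$, and $Z>K$. Thus (b) holds with $j=0$.
\end{proof}

\section{The Augmentation Exponent for Recurrent Networks}

In this section the augmentation uses the standard norm, and the layers are coupled by sharing weights.

\subsection{Networks with shared weights} Sharing weights is a linear substitution in the edge weights. By the chain rule, the estimate $\|\nabla E\|\le C(1+\|\w\|^H)$ of \cite[Lemma 3.3]{Wu} still holds, and $t>H+1$ is still adequate. In this generality, the number $H+1$ cannot be lowered.

\begin{proposition}\label{prop-tied}
In the network of Subsection \ref{subsec-chain}, set $w_1=\dots=w_n=\omega$. Let $f(\omega,x)=E+\delta|\omega|^t$, where $\delta>0$ and $2\le t<l+2$. Then every sufficiently large $\omega$ is unstable. In particular, this holds for ordinary weight decay.
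\end{proposition}

\begin{proof}
Fix $p$ with $\max\{t-2,l-1\}<p<l$, and let $Z=\eta|\omega|^p$. For $|\omega|\ge1$ and $i\ge2$ we have $|\partial_iE|\le2|\omega|^l$. So $\partial_\omega f=\partial_1E+o(|\omega|^{p+1})$ as $|\omega|\to\infty$, uniformly in $x$.

Let $Z$ be large, and apply Lemma \ref{lemma-small}(3) with $\beta^{l+1}=|\omega|^{p-l}$. Outside a set of probability $C\beta^\kappa$, we get $|\partial_\omega f|\ge|\omega|^{p+1}$, and so $|\omega'|\ge(Z-1)|\omega|$. Since $|\omega|^p\ge Z$, Assumption (\ref{as-Z}) of Theorem \ref{thm-div} follows.

Let $\Omega=(s_0,\infty)$ with $s_0$ large. By Lemma \ref{lemma-steer} and the Intermediate Value Theorem, some input gives $\partial_\omega f=-\omega^{p+1}$, that is, $\omega'=(1+Z)\omega$. If $Z\le K$, then $\omega^{-p}$ decreases by at least $cZ\omega^{-p}=c\eta$, so (a) holds with $\tau$ a multiple of $\omega^{-p}$. Otherwise (b) holds with $j=0$.
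\end{proof}

We now turn to the usual recurrent network. It reads $\x=(\x_1,\dots,\x_T)$ and computes
\begin{equation}\label{eq-rnn}
\mathbf h_0=\mathbf 0,\qquad\mathbf a_s=W\mathbf h_{s-1}+U\x_s+\mathbf b,\quad\mathbf h_s=\tanh\mathbf a_s\quad(1\le s\le T),\qquad F=V\mathbf h_T+\mathbf b_{\rm out}.
\end{equation}
Here $\tanh$ acts entrywise, the dimensions are arbitrary, and either bias may be omitted. The vector $\w$ lists all the parameters. Given a bounded measurable target $g$ on $X$, put
\begin{equation}\label{eq-rnn-f}
E=\|F-g(\x)\|^2,\qquad f=E+\delta\|\w\|^t,\qquad\lambda=\lambda(\w)=\delta t\|\w\|^{t-2},
\end{equation}
so that $\nabla f=\nabla E+\lambda\w$. The unrolled network has $H=T+1$.

The \emph{scalar network} is the case with all dimensions equal to $1$ and no biases. For it, we write $\w=[w,u,v]^T$, $a_s=wh_{s-1}+ux_s$ and $F=vh_T$.

\subsection{Sample gradients and a confinement} The following inputs keep the scalar network on one of the steep walls that cause exploding gradients (see \cite{PMB}). Put $\psi(a)=\tanh a-a\sech^2a$.

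\begin{lemma}\label{lemma-wall}
Consider the scalar network with $T\ge3$ and $0<w\le u$. For $|a|,|b|\le u$, the input
\[
\x(a,b)=\left(\frac au,\ -\frac{w\tanh a}{u},\ 0,\ \dots,\ 0,\ \frac bu\right)\in[-1,1]^T
\]
gives
\[
h_T=\tanh b,\qquad w\,\partial_wh_T=w^{T-1}\tanh a\,\sech^2b,\qquad u\,\partial_uh_T=(b-w^{T-1}\psi(a))\sech^2b.
\]
\end{lemma}

\begin{proof}
We have $a_1=a$, $a_2=\dots=a_{T-1}=0$ and $a_T=b$. Let $P_s=\partial h_T/\partial a_s$. Then $P_1=w^{T-1}\sech^2a\,\sech^2b$, and $P_s=w^{T-s}\sech^2b$ for $s\ge2$. Substitute these into $\partial_wh_T=\sum_sh_{s-1}P_s$ and $\partial_uh_T=\sum_sx_sP_s$.
\end{proof}

At $w=u=v=r$ with $r$ large, the input $\x(-1,1)$ gives $\w^T\nabla E\le-cr^{T+1}$. So, for this network on $[-1,1]^T$, the augmentation is not adequate when $t<T+1$. A different confinement gains two further powers.

\begin{lemma}\label{lemma-conf}
If $t>2$ and $t\ge T-1$, then $f$ in \eqref{eq-rnn-f} has a confinement for every network \eqref{eq-rnn} and every $\delta>0$.
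\end{lemma}

\begin{proof}
Split $\w$ into $\mathbf p=(W,U,\mathbf b)$ and $\mathbf v=(V,\mathbf b_{\rm out})$. Put $R=\sqrt{1+\|\mathbf p\|^2}$ and $\nu=\|\mathbf v\|$. Since $F$ is linear in $\mathbf v$ and $\|F\|\le C\nu$,
\begin{equation}\label{eq-v}
\mathbf v^T\nabla_{\mathbf v}E=2(F-g)^TF\ge-C\nu.
\end{equation}
Let $\mathcal D=\mathbf p^T\nabla_{\mathbf p}$. Then $\mathcal D\mathbf a_s=\mathbf a_s+W\mathcal D\mathbf h_{s-1}$. Since $a\sech^2a$ is bounded, $\|\mathcal D\mathbf h_s\|\le C+R\|\mathcal D\mathbf h_{s-1}\|$. As $\mathcal D\mathbf h_0=\mathbf 0$, we get $\|\mathcal D\mathbf h_T\|\le CR^{T-1}$ and $|\mathcal DE|\le C\nu(1+\nu)R^{T-1}$. For $\|\w\|\ge1$ we have $\lambda\ge cR^{t-2}\ge cR^{T-3}$. So there is a constant $A\ge1$ such that
\begin{equation}\label{eq-p}
R^{-2}|\mathbf p^T\nabla_{\mathbf p}E|\le A\lambda(\nu+\nu^2)\qquad\text{for }\|\w\|\ge1.
\end{equation}

Put $\ve=1/(4A)$ and
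\[
\rho(\w)=\log R+A\left(\nu^2+\sqrt{\nu^2+\ve^2}\right).
\]
This function is smooth and has compact sublevel sets. Using \eqref{eq-v}, \eqref{eq-p} and $\nu^2/\sqrt{\nu^2+\ve^2}\ge\nu-\ve$, we get, for $\|\w\|\ge1$,
\begin{align*}
\nabla\rho^T\nabla f&\ge\lambda\frac{\|\mathbf p\|^2}{R^2}-A\lambda(\nu+\nu^2)+A\lambda(2\nu^2+\nu-\ve)-C(1+\nu)\\
&\ge\lambda\left(\frac{\|\mathbf p\|^2}{R^2}+\nu^2-\frac14\right)-C(1+\nu).
\end{align*}
If $\|\w\|\ge2$, then $\|\mathbf p\|\ge1$ or $\nu\ge1$. Either way, the coefficient of $\lambda$ is at least $(1+\nu^2)/4$. Since $t>2$, $\lambda\to\infty$ as $\|\w\|\to\infty$. Thus $\nabla\rho^T\nabla f\ge0$ outside a compact set.
\end{proof}

\subsection{Augmented back-propagation algorithm}

\begin{theorem}\label{thm-rnn}
Assume that:
\begin{enumerate}
\item $T\ge1$, $t>2$ and $\delta>0$.
\item $f$ is given by \eqref{eq-rnn} and \eqref{eq-rnn-f}.
\end{enumerate}
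Then
\begin{itemize}
\item if $t\ge T-1$, the pair $(f,\mu)$ is convergent for all dimensions, every compactly supported $\mu$ and every bounded measurable $g$,
\item if $t<T-1$, the scalar network has a nonempty open set of unstable points for every $\mu$ with support $[-1,1]^T$ and every continuous $g$.
\end{itemize}
\end{theorem}

\begin{proof}
The function $F$ is smooth, $X$ is compact, $g$ is bounded, and $\nabla\|\w\|^t$ is locally Lipschitz. So the first conclusion follows from Lemma \ref{lemma-conf} and Theorem \ref{thm-conv}.

Now let $2<t<T-1$, so that $T\ge4$. Fix $G\ge1$ with $|g|\le G$. We apply Theorem \ref{thm-div}, whose first assumption is clear.

\emph{Assumption (\ref{as-Z}).} Let $Z=\eta|v|^{t-2}$. For every input,
\begin{equation}\label{eq-vstep}
v'=(1-\eta\lambda)v-2\eta(vh_T-g)h_T.
\end{equation}
If $Z>1$, then $|v|>1$ and $\eta\lambda\ge\delta tZ$, so $|v'|\ge(\delta tZ-1-2G)|v|$. Thus, for large $K$, the exceptional set in Assumption (\ref{as-Z}) is empty.

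\emph{Assumption (\ref{as-route}).} We alternate between two kinds of inputs, so that $w$ and $u$ grow together before $v$ has time to decay. Choose $p$ with
\begin{equation}\label{eq-choose-p}
t-2<p<T-3\qquad\text{and}\qquad(T-2-p)(t-2)>p.
\end{equation}
This is possible because $T-t>1$, so the last inequality holds at $p=t-2$. Put $\sigma=p-t+2>0$ and $N=\sqrt{2w^2+3u^2}$. Define the nonempty open set
\[
\Omega=\{\w~|~0<w<u<\sqrt3\,w,\quad N>N_0,\quad5G+N^{-\sigma/2}<v<6G\}.
\]
We will choose a small $\ve>0$ and then a large $N_0$. The constants $c$ and $C$ depend on neither. On $\Omega$ we have $w\asymp u\asymp N$ and $\lambda\asymp N^{t-2}$.

Use the input $\x(a,b)$ with $a\in\{-1,3\}$ and $1\le b\le u$. Then $2G\le vh_T-g\le7G$. So
\[
M(b):=2\eta v(vh_T-g)w^{T-3}\sech^2b
\]
is continuous in $b$, and $M(b)\asymp\eta N^{T-3}\sech^2b$. By Lemma \ref{lemma-wall} and \eqref{eq-vstep},
\begin{equation}\label{eq-rnn-step}
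\begin{cases}
w'=w\,(1-\eta\lambda-M(b)\tanh a),\\
u'=u\left(1-\eta\lambda+M(b)\frac{w^2}{u^2}(\psi(a)-bw^{1-T})\right),\\
0<v-v'\le C\eta N^{t-2}.
\end{cases}
\end{equation}
Put $m=\eta N^p$.

Suppose that $m\le\ve$. Take $a=-1$ if $u^2\ge2w^2$, and $a=3$ otherwise. We have $M(1)>m$ because $p<T-3$, and $M(u)<m$ because $\sech^2u$ is exponentially small. So we can choose $b$ with $M(b)=m$. Since $\eta\lambda\le CmN^{-\sigma}$ and $bw^{1-T}\le C/N$, \eqref{eq-rnn-step} gives $w',u'>0$ and
\[
w'^2=w^2+2mw^2(-\tanh a+\varrho_1),\qquad u'^2=u^2+2mw^2(\psi(a)+\varrho_2),
\]
where $|\varrho_1|,|\varrho_2|\le C(\ve+N_0^{-\sigma}+N_0^{-1})\le0.01$. The main terms are
\[
(-\tanh a,\ \psi(a))=\begin{cases}(0.761\ldots,\ -0.341\ldots)&\text{if }a=-1,\\(-0.995\ldots,\ 0.965\ldots)&\text{if }a=3.\end{cases}
\]
We check the three conditions that define $\Omega$.
\begin{itemize}
\item The ratio $u^2/w^2$ decreases if it is at least $2$, and increases otherwise. It changes by at most $C\ve<1$, so it stays in $(1,3)$.
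\item For both values of $a$, $-2\tanh a+3\psi(a)>0.49$. So $N'\ge(1+cm)N>N_0$.
\item Consequently, $N^{-\sigma/2}-N'^{-\sigma/2}\ge cmN^{-\sigma/2}$, while $0<v-v'\le CmN^{-\sigma}$. For large $N_0$, this gives $5G+N'^{-\sigma/2}<v'<6G$.
\end{itemize}
Thus $\w'\in\Omega$. Also $N^{-p}-N'^{-p}\ge cmN^{-p}=c\eta$. So (a) holds, with $\tau$ a large multiple of $N^{-p}$.

Suppose that $m>\ve$. Take $a=-1$ and $b\in\{1,3\}$. Since $\tanh^23-\tanh^21>0.4$, the two values of $v'$ in \eqref{eq-vstep} differ by at least $2\eta(0.4v-2G)>0$. Choose $b$ so that $v'\ne0$. By \eqref{eq-rnn-step} and $t-2<T-3$, we have $w'\ge c\eta N^{T-2}\ge c\ve N^{T-2-p}$. For $\eta'\ge\eta/2$ and large $N_0$, \eqref{eq-choose-p} now gives
\[
\eta'\lambda(\w')\ge c\,\ve^{t-1}N^{(T-2-p)(t-2)-p}\ge1+4^{1/(t-2)}.
\]
From here on, use the input $\mathbf 0$. It gives $\nabla F=\mathbf 0$, so each step multiplies $\w$ by $1-\eta_k\lambda$. By induction, this factor has absolute value at least $4^{1/(t-2)}$, and both $\eta_k\lambda$ and $Z$ at least double at each step. Since $v'\ne0$, $Z$ exceeds $K$ after finitely many steps. So (b) holds, and the proof is complete.
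\end{proof}

The unstable points constructed in this paper have large weights, and we have not estimated the probability of divergence. Our arguments do not determine the exponents for finite training sets. Nor do they decide whether ordinary weight decay ($t=2$) keeps the $\tanh$ network \eqref{eq-rnn} almost surely bounded.

\end{document}
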